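# Staleness Is Paid per Entity: Near-Optimal Regret for Delayed Retraining and Lambda Learning with a Fixed Number of Crossed Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems attach coefficients to users, ads and other entities, and serve them from a batch model that lags behind the data. General logarithmic regret bounds multiply the number of parameters by this lag. We show that for crossed random effects, the cost is governed by how often each entity recurs within a retraining window. We assume a fixed number of effect types, bounded features and coefficients, per-entity dimension at most $\exp(\sqrt{\log T})$, and losses that are smooth and strongly convex in the score. Let $D$ be the sum, over entities, of each entity's largest event count in one window. On every stream of $T$ events, delayed batch retraining has regret at most $D\,T^{o(1)}$. For every traffic pattern, some features and labels force regret $\Omega(D)$ on any stale learner. If one effect type consists of intercepts, a constant-time incremental update reduces the contribution of each of its entities to $D$ to one. The main tool is an elliptical potential inequality for stale Gram matrices of sparse vectors. The factor $T^{o(1)}$ is an asymptotic guarantee, and for stale learners with six effect types it cannot be made polylogarithmic.

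## 1 Introduction

Personalized ranking relies on many small models, one for each user, ad, campaign or job. An impression touches only a few of them, but they are fitted jointly, because each must be estimated net of the others. The joint fit takes hours, and the model being served has seen none of the traffic from those hours.

Ramanath et al. [17] built Lambda Learner to close this gap. It keeps the batch pipeline and adds fast updates to individual entities between refreshes. Their experiments compare it with delayed retraining and with an ideal retraining that takes no time. Their theorems make a narrower comparison, against a model that is never updated, on training loss and up to a cubic remainder. Two questions behind the design remain:

- **The cost of staleness.** How much predictive loss does a delayed batch model incur, and which traffic is responsible?
- **The value of small updates.** Can updates to one entity at a time recover the performance of instantaneous joint retraining?

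With $n$ entities and a delay of $\tau$ events, general theory gives regret of order $n\tau\log T$. The product is unavoidable if every window repeats one new entity $\tau$ times. One would expect much less if each entity appears only once per window.

Crossing makes this hard to prove. A window can expose a single new direction that is spread over all the coefficients. The stale model then errs on the whole window, while the usual log-determinant potential barely moves. We prove that when each event touches a fixed number of entities, such surprises are rare, even for adversarial features and labels.

### 1.1 Related Work

Weinberger and Ordentlich [22] and Joulani et al. [11] reduce delayed learning to undelayed learning at a multiplicative cost. The closest result to ours is that of Qiu, Esposito and Zhang [16]. For exp-concave losses in dimension $p$, they obtain the smaller of $O(\tau p\log T)$ and a bound growing with the square root of the total delay, plus $O(p\log T)$. Their delayed elliptical potential lemma also has the factor $\tau p$. Further reductions and bounds for delayed or batched convex learning appear in [15, 18].

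Sparsity is known to help first-order methods tolerate delay [5, 14]. McMahan and Streeter [13] give per-coordinate guarantees on adversarial streams, with square-root dependence on the horizon. For comparison, take scalar effects, windows of length $\Theta(n)$ in which no entity repeats, and $T=n^3$. The rates $n\tau\log T$ and $\sqrt{nT}$ are then both at least of order $n^2$. Our bound is $n^{1+o(1)}$.

The proof draws on several earlier ideas.

- Maximizing a density functional to obtain expansion follows Tomon [20].
- Lowering row weights until leverages are small follows Cohen et al. [4].
- Our Möbius decomposition of projections is a noncommuting version of Hoeffding's [10]. Its use resembles the connected-kernel method of scattering theory [21].
- Schild, Rao and Srivastava [19] prove localization of the projection matrix of a graph.
- Spectral and clustering arguments for sparse real matrices appear in [2, 6].
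- One lower bound uses the matching-vector construction of Grolmusz [8] and Efremenko [7].

### 1.2 Our Contributions

Under the assumptions of Section 2, we prove four results.

1. Delayed batch retraining has regret $D\,T^{o(1)}$ on every stream (Theorem 4.1).
2. This is minimax optimal up to $T^{o(1)}$ for every traffic pattern. For six effect types, a superpolylogarithmic factor is necessary (Theorem 4.2).
3. A three-number incremental update removes all dependence on the bursts of one intercept-only effect type (Theorem 4.3).
4. Truncated leverage scores computed from stale Gram matrices sum to at most $D\,T^{o(1)}$ (Theorem 4.4).

### 1.3 Terminology and Notation

Events $t\in[T]=\{1,\dots,T\}$ are divided into consecutive *windows* $\Omega^{(1)},\Omega^{(2)},\dots$ of arbitrary lengths. Each entity has one of $k$ *types*, and each event involves one entity of every type. We write $n$ for the number of entities that occur. The entities of all events, together with the windows, form the *traffic pattern*.

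A *burst* is the set of events of one entity in one window. Let $\Delta_v$ be the size of the largest burst of entity $v$, and put

$$D=\sum_v\Delta_v .$$

For a set $S$ of events with feature vectors $x_t$, let $V(S)=\sum_{t\in S}x_tx_t^\top$. We write $\|\theta\|_V^2=\theta^\top V\theta$. Logarithms are natural.

## 2 Background

### 2.1 Crossed Random Effects

As in GLMix [23], entity $v$ has coefficients $\beta_v\in\mathbb R^d$. Event $t$ has entities $v_1(t),\dots,v_k(t)$ and features $z_{t1},\dots,z_{tk}\in\mathbb R^d$. Its score is

$$x_t^\top\beta=\sum_{i=1}^k z_{ti}^\top\beta_{v_i(t)} .$$

Throughout, $k$ is fixed, $T\ge3$, $d\le\exp(\sqrt{\log T})$ and $\|z_{ti}\|\le1$. Models range over $\mathcal B=\{\beta:\|\beta_v\|\le1\text{ for all }v\}$. A linear fixed effect of dimension at most $d$ is a type with one entity.

### 2.2 Learning on Data Streams

The learner outputs a score $s_t$ and incurs loss $f_t(s_t)$. We assume that for constants $\alpha,G>0$,

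$$|f_t'|\le G\quad\text{and}\quad\alpha\le f_t''\le G\qquad\text{on }[-3k,3k].$$

This covers the logistic loss $\log(1+e^{-y_t(\zeta_t+s)})$ with a bounded offset $\zeta_t$, which may come from any frozen model. The regret is

$$\operatorname{Reg}=\sum_t f_t(s_t)-\min_{\beta\in\mathcal B}\sum_t f_t(x_t^\top\beta).$$

We use no forgetting factor and make no stochastic assumption. A learner is *stale* if its scores in a window use no labels from that window or later ones.

## 3 Lambda Learning with a Stale Batch Layer

### 3.1 Formulation for Batch Updates

Let $\beta^{(j)}$ minimize over $\mathcal B$ the objective

$$F_j(\beta)=\frac\alpha2\|\beta\|^2+\sum_{i\le j}\sum_{t\in\Omega^{(i)}}f_t(x_t^\top\beta),$$

with $\beta^{(0)}=\beta^{(-1)}=0$. Training takes one window. *Delayed batch retraining* therefore serves the score $x_t^\top\beta^{(j-2)}$ in window $j$.

### 3.2 Asynchronous Updates

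Suppose type 1, say the ads, has intercepts only, so that $z_{t1}$ is the same unit vector for all $t$. Suppose also that its updates receive feedback immediately.

Each type-1 entity learns a scalar correction during the window, treating the batch score as an offset. The update is a linearized form of that in [17], with curvature $\alpha$ per event in place of the Hessian. A gate suppresses the correction until it has shown an advantage over the batch score.

### 3.3 Algorithm Details

Algorithm 1 in Appendix A combines the two layers. Its incremental layer stores three numbers per active type-1 entity and uses $O(1)$ operations per event. Neither layer needs to know the burst sizes. The decompositions in our proofs are never computed.

## 4 Theory

Put

$$\Xi_k=\exp\!\big(C_k(\log T)^{1-c_k}\big)=T^{o(1)},\qquad c_k=\frac1{2k\,4^k},$$

where $C_k$ is a sufficiently large constant, increasing in $k$. Constants in the regret bounds depend only on $k,\alpha,G$.

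### 4.1 Batch updates alone

**Theorem 4.1.** Under the assumptions of Section 2, delayed batch retraining satisfies $\operatorname{Reg}=O(\Xi_kD)$ on every stream.

For example, let windows have length $\tau$, and let entity $v$ take part in a fraction $q_v$ of all events. If $\Delta_v\le b(1+\tau q_v)$ for every $v$, then $D\le b(n+k\tau)$. The delay is then added to the number of entities instead of multiplying it.

**Theorem 4.2.** Consider logistic loss with zero offsets and $d=1$.

(a) For every traffic pattern, there are features and random labels on which every stale learner has expected regret at least $D/(3k)$.

(b) For $k=6$ and infinitely many $n$, there are streams with random labels, all $\Delta_v=1$ and $T\le n^2$, on which every stale learner has expected regret at least
$$n\exp\!\big(\Omega((\log\log n)^2/\log\log\log n)\big).$$

### 4.2 Batch and incremental updates together

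**Theorem 4.3.** Under the assumptions of Sections 2 and 3.2, let $D'$ be the sum $D$ with $\Delta_v$ replaced by $1$ for every type-1 entity. On every stream, Algorithm 1 satisfies
$$\operatorname{Reg}=O(\Xi_{2k}\,D'\log^2T).$$

If the other types have bursts of size $T^{o(1)}$, this is $n\,T^{o(1)}$, whatever the window lengths and however concentrated the type-1 traffic is. Theorem 4.2(a), applied with one-event windows, shows that even a learner without delay has worst-case regret $\Omega(n)$. In this regime the combined system has the minimax rate of instantaneous learning, up to $T^{o(1)}$.

### 4.3 A stale potential inequality

Both upper bounds follow from a statement about the features alone.

**Theorem 4.4.** Take at most $T$ events as in Section 2.1. Let $\lambda\ge1/T$ and $V_j=\lambda\,\mathrm{Id}+\sum_{i\le j}V(\Omega^{(i)})$. For all vectors $\theta_1,\theta_2,\dots$,

$$\sum_j\Big(\sum_{t\in\Omega^{(j)}}\min\{1,|x_t^\top\theta_j|\}-\|\theta_j\|^2_{V_{j-1}}\Big)\le\Xi_kD. \tag{1}$$

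Consequently,

$$\sum_j\sum_{t\in\Omega^{(j)}}\min\{1,\,x_t^\top V_{j-1}^{-1}x_t\}\le16\,\Xi_kD. \tag{2}$$

**Note.** The proof finds a large set of events on which walks through shared entities mix quickly. We reweight these events so that the least-squares projection of every prefix is bounded entrywise by averaging operators. A set containing few events of each entity then carries little of the energy of any score vector. The central step, Lemma B.7, shows that a single reweighting does this for all prefixes while leaving most weights equal to one.

## 5 System Implications

The quantity $D$ can be read from traffic logs without fitting a model. Up to $T^{o(1)}$, it determines the worst-case cost of a retraining schedule, and its terms identify the entities responsible. Theorem 4.3 shows that when one intercept-only type dominates $D$, updating that type alone removes its excess cost. Inequality (2) also bounds the stale linear-model variances that are used for exploration, as in [1].

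The factor $\Xi_k$ is too large to give numerical guidance at practical sizes, and we report no experiments.

## 6 Conclusion

For bounded models with a fixed number of crossed effects, the minimax cost of staleness is the sum of the entities' peak bursts, up to a subpolynomial factor. Ordinary delayed retraining attains it, and a small incremental layer removes the bursts of one intercept-only type. We leave open the exact subpolynomial factor, fast effects with random slopes, and several fast types at once.

## Appendix A. Algorithm

**Algorithm 1: delayed retraining with gated corrections.** In each window $j$:

1. Deploy $\beta^{(j-2)}$ and start computing $\beta^{(j-1)}$.
2. Give every type-1 entity the default record $(N,c,a)=(0,0,0)$.
3. For each $t\in\Omega^{(j)}$, read the record of $v_1(t)$ and put $o=x_t^\top\beta^{(j-2)}$.
   - Serve $s_t=o+c\,e^{a}/(T+e^{a})$ and observe $f_t$.
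   - Set $a\leftarrow a+(\alpha/G^2)\,[f_t(o)-f_t(o+c)]$ and $N\leftarrow N+1$.
   - Set $c\leftarrow c-f_t'(o+c)/(\alpha N)$, clipped to $[-2k,2k]$.

## Appendix B. Events Dominated by Their Past

Asymptotic notation in this appendix refers to $T\to\infty$ with $k$ fixed, uniformly over streams. Put

$$L=\log T,\quad\gamma=L^{-c_k},\quad K_j=\exp(L^{1-4^{-j}}),\quad\varepsilon=T^{-4},\quad\Xi_0=8K_k^5\,T^{2^k\gamma}.$$

**Proposition B.1.** Let $T$ be large enough in terms of $k$. Take a stream of $N\le T$ events and numbers $\Delta_v\ge1$ with sum $D$, where $N\ge\Xi_0D$. There is a set $\mathcal G$ of at least $N/\Xi_0$ events such that

$$V(S\cap\mathcal G)\preceq V([r]\setminus S)+T^{-3}\,\mathrm{Id}$$

for every $r\le N$ and every $S\subseteq[r]$ in which each entity $v$ occurs at most $\Delta_v$ times.

### B.1 A subset on which walks mix

For a set $H$ of events and $J\subseteq[k]$, join two events of $H$ if they share an entity with type in $J$. Let $b_J(H)$ be the size of the largest connected component. Choose a nonempty $H$ maximizing $|H|\prod_Jb_J(H)^{-\gamma}$. Comparison with the whole stream gives

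$$|H|\ge NT^{-2^k\gamma}\ge8K_k^5D.$$

Write $b_J=b_J(H)$, and call the components of this $H$ its *$J$-blocks*. The $\emptyset$-blocks are single events, and the $\{i\}$-blocks correspond to type-$i$ entities. Passing to a subset cannot increase any $b_J$, so maximality gives

$$H'\subseteq H,\quad b_J(H')\le b_J/y\quad\Longrightarrow\quad|H'|\le y^{-\gamma}|H|. \tag{3}$$

Put $\sigma=2^{(k+3)/\gamma}$ and $\kappa=16\cdot4^k(1+\log_2T)$. A *scale* is a power of two in $[1,T]$. For nonempty $A,B\subseteq[k]$ and a scale $y$, a nonempty $U\subseteq H$ is an *$(A,B,y)$-core* if every $A$-block meeting $U$ contains at least $b_A/y$ events of $U$, and likewise for $B$.

**Lemma B.2.** There is $H_0\subseteq H$ with $|H_0|\ge|H|/2$ such that:

(a) for every $J$, at most $\sigma|H|/b_J$ of the $J$-blocks meet $H_0$;

(b) every $(A,B,y)$-core in $H_0$ has more than $b_{A\cup B}/(\kappa y)^{1/\gamma}$ events;

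(c) every type-$i$ entity $v$ occurring in $H_0$ occurs there at least $b_{\{i\}}/(8k\sigma)+K_k^5\Delta_v$ times.

*Proof.* Delete all $J$-blocks of size below $b_J/\sigma$, for every $J$. By (3), this removes at most $|H|/8$ events, and (a) follows.

Next, for each $(A,B,y)$, repeatedly find a surviving core $U$ violating (b), and delete all $A$-blocks and $B$-blocks meeting it. Each step removes at most $2y|U|$ events. The cores found for one triple share no entity with type in $A\cup B$. By (3), their total size is at most $|H|/(\kappa y)$. Each triple therefore costs at most $2|H|/\kappa$ events, and all triples cost at most $|H|/8$.

Finally, repeatedly delete the events of any entity violating (c). By (a), this removes at most $|H|/8+K_k^5D\le|H|/4$ events. Deletions preserve (a) and (b). ∎

Write $\operatorname{Ent}$ for Shannon entropy. For a random event $X\in H_0$, define

$$\operatorname{def}_J(X)=\log b_J-\operatorname{Ent}(X\mid\text{the $J$-block of }X)\ \ge0.$$

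**Lemma B.3.** There is $C_0=O(\log L)$ such that for all $A,B$ and $X$,
$$\gamma\operatorname{def}_{A\cup B}(X)\le\operatorname{def}_A(X)+\operatorname{def}_B(X)+C_0 .$$

*Proof.* We may assume that $A,B$ are nonempty. The $A$-block and the $B$-block each determine the $(A\cup B)$-block. By conditioning, we may therefore assume that $X$ lies in one such block. Let $\nu$ be its law and $b=b_{A\cup B}$.

For a scale $y$, the set $U_y=\{t:\nu(t)\ge(\kappa y)^{1/\gamma}/b\}$ is too small to contain an $(A,B,y)$-core. We can thus empty it in steps. Each step removes either the remaining events of an $A$-block holding fewer than $b_A/y$ of them, or those of a $B$-block holding fewer than $b_B/y$.

Label $t$ by the largest $y$ with $t\in U_y$, and by the side, $A$ or $B$, that removed it from that $U_y$. If there is no such scale, use the label $(1/2,A)$. In all cases $2\kappa y\ge(b\nu(t))^\gamma$.

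The label $\chi$ of $X$ takes $O(L)$ values. An $A$-block contains at most $b_A/y$ events labelled $(y,A)$, so
$$\operatorname{def}_A(X)\ge\mathbb E[\mathbf 1_{\text{side}=A}\log y]-\operatorname{Ent}(\chi).$$
Add the same inequality for $B$, and use $\mathbb E\log y\ge\gamma(\log b-\operatorname{Ent}X)-\log(2\kappa)$. ∎

**Lemma B.4.** Let $J_1,\dots,J_h\subseteq I$ contain $q$ disjoint runs of consecutive terms, each with union $I$. Put $\Lambda(q)=\gamma^{-k}(2L/q+kC_0)$. Consider walks $X_0,\dots,X_h$ in $H_0$ with given endpoints, in which $X_{a-1}$ and $X_a$ share a $J_a$-block for every $a$. Their number is at most
$$e^{\Lambda(q)}\,b_I^{-1}\prod_ab_{J_a}.$$

*Proof.* Assume there is such a walk, and choose one uniformly. Put $u_a=\operatorname{def}_{J_a}(X_a)$ and $u_a'=\operatorname{def}_{J_a}(X_{a-1})$. Then $\operatorname{Ent}X_a-\operatorname{Ent}X_{a-1}=u_a'-u_a$. The endpoints have entropy zero, so $\sum u_a=\sum u_a'=:u$, and $\operatorname{Ent}X_a\le u$ for all $a$.

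By the chain rule, the logarithm of the number of walks is at most $\sum_a\log b_{J_a}-u$. It suffices to show $u\ge\log b_I-\Lambda(q)$, and we may assume $u\le L$.

Some run has $\sum(u_a+u_a')\le2L/q$. Follow this run and track $\phi=\operatorname{def}_U(\text{current event})$, where $U$ is the union of the indices seen so far in the run. Initially $U=\emptyset$ and $\phi=0$.

At step $a$, first enlarge $U$ by $J_a$. If this changes $U$, Lemma B.3 bounds the new value by $(\phi+u_a'+C_0)/\gamma$. This happens at most $k$ times. Then move from $X_{a-1}$ to $X_a$. The $U$-block is unchanged, so $\phi$ grows by at most $u_a$.

At the end of the run, $\operatorname{def}_I(X_a)\le\Lambda(q)$. Hence $u\ge\operatorname{Ent}X_a\ge\log b_I-\Lambda(q)$. ∎

### B.2 Projections and weights

Keep only the coordinates of entities occurring in $H_0$, and let $w\in[0,1]^{H_0}$. Give each $t\in H_0$ a total of $m=1+kd$ *rows*:

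- one *real* row, also denoted $t$, with vector $\sqrt{w_t}\,x_t$;
- one *virtual* row for each coordinate of its $k$ entities, whose vector is $\sqrt\varepsilon$ times that coordinate vector.

Rows belong to the blocks of their events. Note that $m$, $\sigma$ and $L$ are all $K_1^{o(1)}$.

For $J\ne\emptyset$, let $E_J(\omega,\omega')=1/(mb_J)$ if the two rows share a $J$-block, and $0$ otherwise. This matrix has norm at most one. An *$I$-average* is a convex combination of products of these matrices, where the indices in each product have union $I$. By Lemma B.4, a product with indices contained in $I$ and with $q$ disjoint runs of union $I$ satisfies, entrywise,

$$E_{J_1}\cdots E_{J_h}\le e^{\Lambda(q)}E_I. \tag{4}$$

We insert the real rows in continuous time $r\in[0,N]$. Virtual rows have mass $\mu_r=1$. Real row $t$ has mass $\mu_r(t)=\min\{1,(r-t+1)_+\}$. A row is *active* if its mass is positive. Operators on $L^2(\mu_r)$ are written as kernels:
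$$(Uf)(\omega)=\sum_{\omega'}U(\omega,\omega')\mu_r(\omega')f(\omega').$$
All entrywise bounds below concern active rows.

Let $x_{\omega,J}$ be the vector of row $\omega$ restricted to the types in $J$. Let $\mathcal S_J$ be the space of functions $\omega\mapsto x_{\omega,J}^\top\theta$. The orthogonal projection onto $\mathcal S_J$ has kernel

$$P_J(\omega,\omega')=x_{\omega,J}^\top\Big(\sum_{\omega''}\mu_r(\omega'')\,x_{\omega'',J}\,x_{\omega'',J}^\top\Big)^{-1}x_{\omega',J}.$$

The virtual rows make the inverse exist, so this kernel is continuous in $(r,w)$. It vanishes between different $J$-blocks. With $P_\emptyset=0$, define

$$M_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}P_J,\qquad\text{so that}\qquad P_I=\sum_{J\subseteq I}M_J.$$

Put $p_1=1$ and $p_j=2\lceil L^{2\cdot4^{-j}}\rceil$ for $j\ge2$. For $|I|=j\ge1$, let
$$\ell_I(\omega)=M_I^{2p_j}(\omega,\omega)=\|M_I^{p_j}(\cdot,\omega)\|^2 .$$
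Let $\ell_I^*(\omega)$ be its supremum over the times at which $\omega$ is active. This supremum is continuous in $w$.

**Lemma B.5.** There is $w$ such that

$$\ell_I^*(\omega)\le K_{|I|}/(mb_I)\qquad\text{for all rows }\omega\text{ and all }I\ne\emptyset, \tag{5}$$

and every event with $w_t<1$ has a row attaining equality for some $I$.

*Proof.* Let $\rho_t(w)$ be the largest ratio of the left side of (5) to the right side, over all $I$ and all rows of $t$. By Brouwer's theorem, the map $w_t\mapsto w_t+1-\rho_t(w)$, clipped to $[0,1]$, has a fixed point. There, $\rho_t>1$ implies $w_t=0$, and $\rho_t<1$ implies $w_t=1$. It remains to exclude a violation of (5).

A violating real row has weight zero. All kernels then vanish on it, a contradiction.

Suppose a virtual row $\omega$ of a type-$i$ entity $v$ violates (5). Every event of $v$ in $H_0$ has an identical row, so all these events have weight zero. The coordinates of $v$ are then used only by virtual rows. Hence $P_J(\cdot,\omega)$ equals $P_{\{i\}}(\cdot,\omega)$ if $i\in J$, and zero otherwise. It follows that $M_I(\cdot,\omega)=0$ for $I\ne\{i\}$. For $I=\{i\}$, Lemma B.2(c) gives $\ell_I^*(\omega)\le8k\sigma/b_I<K_1/(mb_I)$. This is again a contradiction. ∎

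Fix this $w$ from now on.

### B.3 Entrywise bounds

**Lemma B.6.** For each nonempty $I$, there is an $I$-average $\Phi_I$, independent of time, such that $|M_I|\le K_{|I|}^2\Phi_I$ entrywise at all times.

*Proof.* We use induction on $j=|I|$. Write $P=P_I$, $M=M_I$, $p=p_j$, $K=K_j$ and $Y=M^p$, and set $M^0=P$. Cauchy–Schwarz and (5) give $|Y^2|\le KE_I$. For $j=1$ we have $M=Y^2$, so assume $j\ge2$.

For $\emptyset\ne J\subsetneq I$, Möbius inversion gives
$$\sum_{A\subseteq I:\ A\cup J=I}M_A=\sum_{J\subseteq U\subseteq I}(-1)^{|I\setminus U|}P_U .$$
Every $P_U$ on the right is the identity on $\mathcal S_J$, and the signs sum to zero. Since $M_J$ has range in $\mathcal S_J$, we obtain

$$M\,M_J=-\sum_{A\subsetneq I:\ A\cup J=I}M_AM_J . \tag{6}$$

A *monomial* is a nonempty product of $O(p)$ operators $M_J$ with $\emptyset\ne J\subsetneq I$. An operator is *elementary* if it is a linear combination of monomials with time-independent coefficients of total absolute value $2^{O(p)}$. Examples are $P-M$ and any product of $O(p)$ projections $P_J$ with $J\subsetneq I$. The class is closed under adjoints and under boundedly many sums and products, and $P$ acts on it as the identity.

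Let $U$ be elementary and $0\le a\le2p$. Applying (6) $a$ times shows that $M^aU$ is elementary. Each resulting monomial begins with $a+1$ factors in which every two neighbours have index union $I$.

By induction and $\mu_r\le1$, a monomial is bounded entrywise by $K_{j-1}^{O(p)}$ times the corresponding product of the $\Phi_J$. Our parameters give
$$p\log K_{j-1}=O(L^{1-2\cdot4^{-j}}),\qquad\Lambda(p/2)=O(L^{1-1.5\cdot4^{-j}}).$$
Both are $o(\log K)$. Using (4), we get two facts.

- **(E1)** $|M^aU|\le K^{o(1)}\Phi$, where $\Phi$ is a time-independent convex combination of products of the $E_J$. If $a\ge1$, then $\Phi$ is an $I$-average.
- **(E2)** If $a\ge p$, every monomial of $M^aU$ is *flat*, meaning bounded entrywise by $K^{o(1)}E_I$. So is any partial sum of its expansion.

Finally, for $0\le a<2p$,

$$M^a=Y^2+\sum_{a'=a}^{2p-1}M^{a'}(P-M). \tag{7}$$

Taking $a=1$ and applying (E1) proves the lemma. ∎

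### B.4 Few weights are reduced

**Lemma B.7.** For every nonempty $I$, the sum of $\ell_I^*(\omega)$ over the rows of any $I$-block is at most $K_{|I|}^{o(1)}$.

*Proof.* Restrict all operators and sums to the block. Keep the notation of Lemma B.6, and put $\ell=\ell_I$ and $\eta=1/(mb_I)$. The block has at most $1/\eta$ rows. Lemma B.2(c) gives $b_I\ge K_k^5$, so (5) implies $\ell^*+\eta\le1$.

If $|I|=1$, the block belongs to one entity, and its virtual rows contribute at most $d$. Let $W_r$ be its $d\times d$ Gram matrix at time $r$. A real row has its largest leverage when it starts to arrive, so $1+\ell^*(t)=\det W_t/\det W_{t-1}$. The real rows therefore contribute at most $2\log(\det W_N/\det W_0)\le2d\log(1+1/\varepsilon)$.

Now let $|I|\ge2$. A flat operator has squared Hilbert–Schmidt norm at most $K^{o(1)}$, and each of its columns has squared norm at most $K^{o(1)}\eta$.

**Step 1: a trace bound at each time.** Let $\mathcal S$ be the external orthogonal direct sum of the spaces $\mathcal S_J$ with $\emptyset\ne J\subsetneq I$. The summation map $\Sigma:\mathcal S\to\mathcal S_I$ is onto.

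Group the monomials of $YP_J$ by their first factor. By (E2), this gives $YP_J=\sum_AC_{AJ}$, where $C_{AJ}$ is flat and has range in $\mathcal S_A$. The block operator $C=(C_{AJ})$ on $\mathcal S$ satisfies $Y\Sigma=\Sigma C$.

Thus $Y$ on $\mathcal S_I$ is similar to the map induced by $C$ on $\mathcal S/\ker\Sigma$. Its eigenvalues, with multiplicity, are among those of $C$, however badly $\Sigma$ is conditioned. The squared moduli of the eigenvalues of $C$ sum to at most $\|C\|_{\rm HS}^2$, by Schur's inequality. Since $Y$ is self-adjoint and vanishes on $\mathcal S_I^\perp$,

$$\sum_\omega\mu_r(\omega)\ell(\omega)=\operatorname{tr}Y^2\le\|C\|_{\rm HS}^2\le K^{o(1)}. \tag{8}$$

**Step 2: rows at the time they arrive.** Define

$$Q=\sum_{J\subsetneq I}P_J,\qquad\Gamma=(P-Y)^2+YQY,\qquad Z=P-\Gamma .$$

The operators $P-Y=\sum_{a<p}M^a(P-M)$, $QY$ and $\Gamma$ are elementary. Also
$$Z=Y+Y\big[(P-Y)-QY\big].$$
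By (E2), $Z-Y$ is flat, and $ZU$ is a combination of flat monomials for every elementary $U$.

We claim that on $\mathcal S_I$,

$$2^{k+1}\Gamma\succeq Q\succeq(\varepsilon/2)P. \tag{9}$$

The first inequality follows from $f=Yf+(P-Y)f$ and $\|Q\|\le2^k$. For the second, write $f=\sum_{i\in I}f_i$ with $f_i\in\mathcal S_{\{i\}}$. The virtual rows and $\|z_{ti}\|\le1$ give $\sum_i\|f_i\|^2\le(2/\varepsilon)\|f\|^2$. Therefore
$$\|f\|^4=\Big(\sum_i\langle P_{\{i\}}f,f_i\rangle\Big)^2\le\langle f,Qf\rangle\,\frac2\varepsilon\|f\|^2,$$
which proves (9).

Let $h(u)=\int_1^u(1-y)^2y^{-1}dy$, and let $\psi(r)$ be the trace of $h(\Gamma)$ on $\mathcal S_I$. The eigenvalues of $\Gamma$ there lie in $[2^{-k-2}\varepsilon,\,2^{O(p)}]$. Since $|h(u)|\le(1-u)^2|\log u|$, inequality (8) gives

$$|\psi(r)|\le O(L+p)\,\|Z\|_{\rm HS}^2\le K^{o(1)}. \tag{10}$$

The virtual rows identify $\mathcal S_I$ with a fixed coefficient space, so $\psi$ is continuous and piecewise smooth. It changes only when $r\in(s-1,s)$ for a real row $s$ of the block. On such an interval,

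$$\frac d{dr}P_J(\omega,\omega')=-P_J(\omega,s)P_J(s,\omega'),\qquad\frac d{dr}\mu_r=\mathbf 1_s . \tag{11}$$

Expand $\Gamma$ into products of projections $P_J$ with $J\subsetneq I$. By (11), its derivative as a linear map is
$$f\longmapsto\Gamma(\cdot,s)f(s)+\sum c_{U,U'}\,U(\cdot,s)\,(U'f)(s),$$
where $U,U'$ are nonempty products of those projections and $\sum|c_{U,U'}|\le2^{O(p)}$. On $\mathcal S_I$ we have $h'(\Gamma)=Z\Gamma^{-1}Z$. Hence

$$\psi'(r)=Z^2(s,s)+\sum c_{U,U'}\big\langle(ZU'^*)(\cdot,s),\ \Gamma^{-1}(ZU)(\cdot,s)\big\rangle .$$

Expand $ZU$ and $ZU'^*$ into flat monomials. The column $\xi$ of such a monomial at $s$ lies in some $\mathcal S_A$ with $A\subsetneq I$. Thus $\langle\xi,f\rangle^2\le\|\xi\|^2\langle f,Qf\rangle$ for all $f$, and (9) gives
$$\langle\xi,\Gamma^{-1}\xi\rangle\le2^{k+1}\|\xi\|^2\le K^{o(1)}\eta .$$
By Cauchy–Schwarz, $Z^2(s,s)\le\psi'(r)+K^{o(1)}\eta$. Since $Z-Y$ is flat, we also have $\ell(s)\le2Z^2(s,s)+K^{o(1)}\eta$. Integrating over at most $1/\eta$ intervals and using (10),

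$$\sum_s\int_{s-1}^s\ell(s)\,dr\le K^{o(1)}. \tag{12}$$

**Step 3: all times together.** Put $g=\ell+\eta$, $g^*=\ell^*+\eta$ and $R=\sum_\omega g^*(\omega)$. At most one active row has mass below one, and $g\le1$. So (8) gives $\sum_{\omega\text{ active}}g(\omega)\le K^{o(1)}$.

For $r\in(s-1,s)$, equation (11) gives

$$\frac{d\ell(\omega)}{dr}=\sum_{a=1}^{2p-1}M^a(\omega,s)\,M^{2p-a}(\omega,s)-\sum_{a=0}^{2p-1}\sum_{J\subseteq I}(-1)^{|I\setminus J|}(M^aP_J)(\omega,s)\,(M^{2p-1-a}P_J)(\omega,s).$$

By (7) and (E1), every factor is at most $\sqrt{g(\omega)g(s)}+K^{o(1)}\Phi(\omega,s)$ in absolute value. Here $\Phi$ is one time-independent nonnegative matrix of norm at most one, obtained by averaging the $O(p)$ matrices from (E1).

In each product, one exponent is at least $p$. By (7) and (E2), that factor is at most $K^{o(1)}\sqrt{g(\omega)g(s)}$. Therefore

$$\Big|\frac{d\ell(\omega)}{dr}\Big|\le K^{o(1)}\Big[g(\omega)g(s)+\Phi(\omega,s)\sqrt{g^*(\omega)g(s)}\Big].$$

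Sum over active rows and integrate. By (12), the first term contributes at most $K^{o(1)}$. The second contributes at most
$$K^{o(1)}\sum_{\omega,s}\Phi(\omega,s)\sqrt{g^*(\omega)}\Big(\int_{s-1}^sg(s)\,dr\Big)^{1/2}\le K^{o(1)}\sqrt R .$$

For a virtual row, $\ell^*$ is at most its value at time zero plus its total variation. For a real row $s$, it is at most $\int_{s-1}^s\ell(s)\,dr$ plus its total variation while active. With (8) and (12), this gives $R\le K^{o(1)}(1+\sqrt R)$. Hence $R\le K^{o(1)}$. ∎

### B.5 Proof of Proposition B.1

Let $\mathcal G=\{t\in H_0:w_t=1\}$. By Lemma B.7, an $I$-block contains at most $mb_IK_{|I|}^{-1+o(1)}$ rows attaining equality in (5) for that $I$. Lemmas B.2(a) and B.5 then give
$$|H_0\setminus\mathcal G|\le\sum_{I\neq\emptyset}m\sigma|H|\,K_{|I|}^{-1+o(1)}\le|H|/4 .$$
Thus $|\mathcal G|\ge|H|/4\ge N/\Xi_0$.

Fix an integer $r$ and a set $S$ as in the statement. Let $\mathbf 1_S$ restrict functions to the real rows of $S\cap H_0$. For $i\in J$, the $H_0$-events of a $J$-block are partitioned by their type-$i$ entities. By Lemma B.2(c), at most $b_J/K_k^5$ of them lie in $S$. Hence $\|\mathbf 1_SE_J\|\le K_k^{-5/2}$ for every nonempty $J$, and Lemma B.6 yields

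$$\|\mathbf 1_SP_{[k]}\|\le\sum_{I\neq\emptyset}K_k^2\,\|\mathbf 1_S\Phi_I\|\le2^kK_k^{-1/2}\le\tfrac12 .$$

Every score function $f(\omega)=x_{\omega,[k]}^\top\theta$ therefore satisfies $\|\mathbf 1_Sf\|^2\le\|f\|^2-\|\mathbf 1_Sf\|^2$. The left side is at least $\theta^\top V(S\cap\mathcal G)\theta$. The right side is at most $\theta^\top V([r]\setminus S)\theta+\varepsilon T\|\theta\|^2$. ∎

## Appendix C. Proofs of the Theorems

### C.1 Proof of Theorem 4.4

The left side of (1) is at most $T$. By enlarging $C_k$, we may assume that $T$ is large. For positive definite $V$, define

$$N_j(V)=\max_\theta\Big(\#\{t\in\Omega^{(j)}:|x_t^\top\theta|\ge1\}-\|\theta\|_V^2\Big)\ge0 .$$

As a maximum of affine functions, this is convex in $V$.

**One threshold.** We first show that, for any ridge parameter $\lambda\ge T^{-3}$,

$$\sum_jN_j(2\Xi_0V_{j-1})\le\Xi_0D. \tag{13}$$

Take maximizers $\theta_j$, and let $S_j$ be the sets of events they count. Then $2\Xi_0\|\theta_j\|_{V_{j-1}}^2\le|S_j|$. Suppose that $N=\sum_j|S_j|\ge\Xi_0D$. Proposition B.1, applied to the stream $\bigcup_jS_j$, gives
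$$|S_j\cap\mathcal G|\le\|\theta_j\|^2_{V(S_j\cap\mathcal G)}\le\|\theta_j\|^2_{V_{j-1}}\le|S_j|/(2\Xi_0).$$
Summing contradicts $|\mathcal G|\ge N/\Xi_0$. So $N<\Xi_0D$, which proves (13).

**All thresholds.** Let $h=1+\lceil\log_2T\rceil$ and $u\in\{1,1/2,\dots,2^{1-h}\}$. Keep each window independently with probability $\pi=u/(4h\Xi_0)\ge T^{-2}$. Apply (13) to the kept windows, with ridge parameter $\pi\lambda$. Whether window $j$ is kept is independent of the earlier choices. Taking expectations and using Jensen's inequality gives
$$\sum_jN_j\Big(\frac u{2h}V_{j-1}\Big)\le\frac{\Xi_0D}\pi=\frac{4h\,\Xi_0^2D}u .$$

For every real $y$, we have $\min\{1,|y|\}\le1/T+\sum_u2u\,\mathbf 1_{|y|\ge u}$. Split the quadratic term of (1) equally among the $h$ thresholds, and substitute $\theta_j/u$ in the definition of $N_j$. The left side of (1) is then at most
$$1+\sum_u2u\sum_jN_j\Big(\frac u{2h}V_{j-1}\Big)\le1+8h^2\Xi_0^2D\le\Xi_kD .$$

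**Leverages.** For $t\in\Omega^{(j)}$, put $l_t=x_t^\top V_{j-1}^{-1}x_t$ and $a_t=1/(4\max\{1,l_t\})$. With independent uniform signs $\xi_t$, take
$$\theta_j=V_{j-1}^{-1}\sum_{t\in\Omega^{(j)}}\xi_ta_tx_t .$$
Given the other signs, $|x_t^\top\theta_j|\ge a_tl_t=\min\{1,l_t\}/4$ with probability at least $1/2$. Also $\mathbb E\|\theta_j\|^2_{V_{j-1}}=\sum_ta_t^2l_t\le\sum_t\min\{1,l_t\}/16$. Taking expectations in (1) proves (2). ∎

### C.2 Proof of Theorem 4.1

For vectors $\theta_j$, put $\mathcal E=\sum_j\|\theta_j\|^2_{V_{j-2}}$, with $V_{-1}=V_0$. Let $0<\varrho\le1$. Apply (1) to the vectors $\varrho\theta_j$, separately on the even and the odd windows. This gives

$$\sum_j\sum_{t\in\Omega^{(j)}}\min\{1,|x_t^\top\theta_j|\}\le\varrho\,\mathcal E+2\,\Xi_kD/\varrho . \tag{14}$$

Now take $\lambda=1$ and $\theta_j=\beta^{(j)}-\beta^{(j-2)}$. Strong convexity and optimality over $\mathcal B$ give
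$$F_{j-1}(\beta^{(j)})\ge F_{j-1}(\beta^{(j-1)})+\frac\alpha2\|\beta^{(j)}-\beta^{(j-1)}\|^2_{V_{j-1}} .$$
The squared norms on the right sum to at least $\mathcal E/4$. We telescope $F_j(\beta^{(j)})-F_{j-1}(\beta^{(j)})$, as in the be-the-leader argument [12], and obtain

$$\sum_j\sum_{t\in\Omega^{(j)}}f_t(x_t^\top\beta^{(j)})\le\min_{\beta\in\mathcal B}\sum_tf_t(x_t^\top\beta)+\frac{\alpha n}2-\frac\alpha8\mathcal E . \tag{15}$$

For $t\in\Omega^{(j)}$, let $e_t=x_t^\top\theta_j\in[-2k,2k]$. By the Lipschitz bound,
$$\operatorname{Reg}\le\frac{\alpha n}2+2kG\sum_t\min\{1,|e_t|\}-\frac\alpha8\mathcal E .$$
Apply (14) with $\varrho=\alpha/(16kG)$, and use $n\le D$. ∎

### C.3 Proof of Theorem 4.3

Keep $\theta_j$, $e_t$ and $\mathcal E$ from Section C.2.

**One burst.** Consider a type-1 burst of size $N$ in window $j$. Put $\mathcal L(c)=\sum_tf_t(x_t^\top\beta^{(j-2)}+c)$, summed over the burst, and let $\widehat{\mathcal L}$ be the algorithm's loss on it. We use two standard bounds.

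- Projected gradient descent with step $1/(\alpha i)$ in round $i$ has regret at most $(G^2/2\alpha)(1+\log N)$ on $G$-Lipschitz, $\alpha$-strongly convex losses [9].
- These losses are $(\alpha/G^2)$-exp-concave. The exponentially weighted average therefore has regret at most $(G^2/\alpha)\log(1/q)$ against an expert of prior weight $q$ [3].

The gate is this average, with prior weight $T/(T+1)$ on the uncorrected score. So for some $B=O(\log T)$,
$$\widehat{\mathcal L}\le\min\Big\{\mathcal L(0)+O(1/T),\ \min_{|c|\le2k}\mathcal L(c)+B\Big\}.$$
We deduce that for every $|c|\le2k$,

$$\widehat{\mathcal L}\le\mathcal L(c)+O(1/T)+O(\log T)\min\{1,|c|\sqrt N\}. \tag{16}$$

This is immediate if $|c|\sqrt N\ge1$. Otherwise put $y=|\mathcal L'(0)|/\sqrt N$. Convexity gives $\mathcal L(c)\ge\mathcal L(0)-|c|\sqrt N\,y$. If $y\le\max\{4G,B\}$, the first bound on $\widehat{\mathcal L}$ yields (16).

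If $y$ is larger, consider the point $-\mathcal L'(0)/(GN)\in[-1,1]$. By smoothness, its loss is at most $\mathcal L(0)-y^2/(2G)\le\mathcal L(0)-y-B$. The second bound then gives $\widehat{\mathcal L}\le\mathcal L(0)-y\le\mathcal L(c)$.

Apply (16) with $c=\bar e$, a median of the $e_t$ in the burst. Summing over type-1 bursts and using (15),

$$\operatorname{Reg}\le O(n)+G\sum_{\rm bursts}\sum_t|e_t-\bar e|+O(\log T)\sum_{\rm bursts}\min\{1,|\bar e|\sqrt N\}-\frac\alpha8\mathcal E . \tag{17}$$

We bound both sums by applying (14) to auxiliary streams. These may depend on the $\theta_j$, because (14) holds for every stream.

**Deviations from the median.** If $k=1$, these vanish. Otherwise, within each burst, pair the smallest $e_t$ with the largest, the second smallest with the second largest, and so on. Then $\sum_t|e_t-\bar e|=\sum_{\rm pairs}|e_t-e_{t'}|$.

The type-1 part of $x_t-x_{t'}$ is zero. Treat each pair as an event in a model with two copies of every other type, and copy $\theta_j$ into both. This stream has $2(k-1)$ types and burst sum at most $2D'$. Its value of $\mathcal E$ is at most twice the original one, because $(a-b)^2\le2a^2+2b^2$. Since $|e_t-e_{t'}|\le4k$, inequality (14) gives
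$$\sum_{\rm bursts}\sum_t|e_t-\bar e|\le4k\big(2\varrho\,\mathcal E+4\,\Xi_{2k}D'/\varrho\big).$$

**Medians.** Keep one uniformly random event from each type-1 burst, and multiply its features by $\sqrt{N/T}$. Use the vectors $\sqrt T\,\theta_j$ and ridge parameter $1/T$. This stream has burst sum at most $D'$, and its expected value of $\mathcal E$ equals the original one. At least half the events of a burst satisfy $|e_t|\ge|\bar e|$. Taking expectations in (14),
$$\frac12\sum_{\rm bursts}\min\{1,|\bar e|\sqrt N\}\le\varrho\,\mathcal E+2\,\Xi_kD'/\varrho .$$

Insert both bounds into (17), with $\varrho$ a small enough constant multiple of $1/\log T$. The terms in $\mathcal E$ then have a nonpositive sum. Since $n\le D'$, the rest is $O(\Xi_{2k}D'\log^2T)$. ∎

### C.4 Proof of Theorem 4.2

In both constructions, each label is a uniform sign independent of earlier windows. Every stale learner therefore has expected loss at least $\log2$ per event.

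**(a)** Choose a type whose entities contribute at least $D/k$ to $D$. For each of its entities $v$, select a largest burst. On that burst, set the feature of $v$ to $1$, and give all events one common random label $\xi_v$. Set all other features to zero, and choose all other labels independently.

The comparator with $\beta_v=\xi_v$ has loss $\log(1+e^{-1})<\log2-1/3$ on the selected events, and $\log 2$ elsewhere.

**(b)** Grolmusz [8] constructs, for all large $h$, vectors $u_j,v_j\in\mathbb Z_6^h$ indexed by $j\le R=\exp(\Theta(\log^2h/\log\log h))$, such that $\langle u_i,v_j\rangle=0$ exactly when $i=j$.

Take six copies of $\mathbb Z_6^h$ as the entities, with all features equal to $1$. For each $y\in\mathbb Z_6^h$, window $j$ contains the event $(y,y+v_j,\dots,y+5v_j)$. Then $n=6^{h+1}$, $T=6^hR\le n^2$, and every $\Delta_v=1$.

Let $\theta_i$ assign the coefficient $\cos(\pi\langle u_i,y\rangle/3)$ to every copy of $y$. Summing sixth roots of unity shows that its score is zero in every window $j\ne i$. In window $i$, its score is $6\cos(\pi\langle u_i,y\rangle/3)$, which has absolute value at least $3$. Label each event of window $i$ by the sign of this score times a random sign $\xi_i$.

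Put $a=(2R\log(4\cdot6^h))^{-1/2}$ and $\beta=a\sum_i\xi_i\theta_i$. By Hoeffding's inequality and a union bound, $\beta\in\mathcal B$ with probability at least $1/2$. Its loss on each event is at most $\log(1+e^{-3a})\le\log2-a$. When $\beta\notin\mathcal B$, use the zero comparator.

The expected regret is thus at least $aT/2=\Omega(n\sqrt{R/h})$. Since $h=\Theta(\log n)$, this is the stated bound. ∎
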